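# Training Size for Perfect Discrimination When Variables Are Independent in Unknown Groups

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two-class discrimination is studied when the variables fall into independent groups of bounded size and the classifier is not told which variables belong together. The number of groups is Poisson, and each member of a group is measured with a fixed probability less than one. For arbitrary distributions, an information measure is given that bounds the Bayes error on both sides. For finite-valued variables, finitely many kinds of group, and $m$ training vectors per class, the training size needed for perfect discrimination is then determined as the dimension $N$ grows. One vector per class suffices if the classes differ in a single variable. If they first differ in pairs of variables, $m\to\infty$ is necessary and sufficient. Otherwise the error falls from 1/2 to 0 at $m\sim\tau^*\ln N$, where $\tau^*$ is given by an explicit formula. In the last two cases, one rule attains these limits without knowing the distributions.**

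## I. Introduction

When the coordinates of the observation vector are independent, a fixed training set can give perfect discrimination as the dimension $N$ grows. Chandrasekaran and Jain [4] studied this effect. Van Ness [18] showed that their conditions needed repair, and asked for an information measure that suits independence and bounds the error from above. He also mentioned the practice of treating groups of variables as independent, and noted that estimates of product form presuppose advance knowledge of the independence.

We ask what that knowledge is worth. A known group can be treated as one coordinate. An unknown group of $k$ variables is hidden among about $N^k$ subsets, and a small training set may be unable to locate it.

Our model has a Poisson number of groups of size at most $k$. Each variable of each group is measured with probability $\rho<1$. Section III shows that the last assumption cannot simply be dropped. There are three main results.

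1. For arbitrary distributions and training sizes, a measure $R$ built from marginals of order at most $k$ satisfies $\frac12-C\sqrt R\le P_e\le CR^{-c}$, where $P_e$ is the Bayes error (Theorem 1).
2. For finite-valued variables, finitely many kinds of group, and $m$ training vectors per class, the required $m$ is bounded, arbitrarily slowly growing, or $(\tau^*+o(1))\ln N$. Which case occurs, and the constant $\tau^*$, are found for every pair of distinct classes (Theorem 2).
3. Under the same assumptions, with $m\to\infty$, a rule that knows only $k$ and the alphabet attains these limits (Theorem 3).

For pure interactions of order at least three, discrimination becomes perfect while it is still impossible to find a positive fraction of the groups (Proposition 4).

For independent coordinates with known laws, the classical criterion is Kakutani's [13]. Sharp classification boundaries for rare useful Gaussian features are given in [6], [11], and [15], and quadratic Gaussian discrimination is treated in [19]. The closest work on hidden groups concerns the broken sample problem and correlated databases [1], [8], [12], where a hidden *pairing* is tested against complete independence. There, and in the theory of permutation mixtures [10], one of the two laws is a product measure. Here both classes may have hidden dependence of any order up to $k$, and they may share any part of it. Two hidden structures are compared in [16], and [17] applies Bessel's inequality in the hidden variables. Those papers bound the performance of low-degree polynomials, whereas Theorem 1 bounds that of all rules. We know of no earlier determination of the threshold in Theorem 2.

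## II. Notation and the Bayes Error

The variables take values in a standard Borel space $\mathcal X$. A *kind* of group consists of a size $d\le k$ and two probability laws $f,g$ on $\mathcal X^d$. The $d$ coordinates are called *slots*. The groups present form a Poisson process on the set of kinds, with a finite intensity measure $F$ of total mass $n$. For $k=1$ this resembles the randomly chosen features of [7].

Each slot of each group is measured, independently, with probability $\rho\in(0,1)$. The $N$ measured variables are listed in uniformly random order. These choices are made once and apply to every object. For each object the groups are independent, and a group has law $f$ in class $C_1$ and law $g$ in class $C_2$.

The classifier sees $m_1$ training vectors from $C_1$, $m_2$ from $C_2$, and a test vector $X$ that is equally likely to come from either class. It sees neither groups, kinds, nor slots. Let $P_e$ be the smallest error probability of a rule that knows $F$ and $\rho$. Until Section V, the positive constants $C,c$ depend only on $k$ and $\rho$.

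The *column* of a variable is the list of its training values and its test value, a point of $\mathcal S=\mathcal X^{m_1+m_2+1}$. Since the order is random, the multiset $\eta$ of columns is sufficient. Hence

$$P_e=\tfrac12\Big(1-\sup_{0\le\Phi\le1}|E_2\Phi(\eta)-E_1\Phi(\eta)|\Big),\tag{2a}$$

where $E_j$ refers to $X$ drawn from $C_j$. The measured columns of one group form a *cluster*. The nonempty clusters form a Poisson process $\Xi$, with intensity $\nu^{(j)}$ say, and $\eta$ is their union.

For a multiset $\gamma$ and a set of positions $B$, let $\gamma^{[B]}$ be the counting measure of ordered $|B|$-tuples of distinct members of $\gamma$, placed on the coordinates in $B$. Define $\kappa_B^{(j)}=\int\gamma^{[B]}\,\nu^{(j)}(d\gamma)$, written $\kappa_r^{(j)}$ when $B=[r]=\{1,\dots,r\}$. Explicitly,

$$\kappa_r^{(1)}=\rho^r\int\sum_T f_T^{\otimes m_1}\otimes g_T^{\otimes m_2}\otimes f_T\;dF,\tag{2b}$$

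where $T$ runs over ordered $r$-tuples of distinct slots and $f_T,g_T$ are marginals. For $\kappa_r^{(2)}$ the last factor is $g_T$. Two facts will be needed.

- (A) Each $b$-coordinate marginal of $\kappa_r^{(j)}$ is at most $k!\,\kappa_b^{(j)}$.
- (B) The image of $\kappa_b^{(j)}$ under the map that forgets order is at most $k!(1-\rho)^{-k}\nu^{(j)}$.

Fact (B) holds because all the other slots of the group go unmeasured with probability at least $(1-\rho)^k$.

Put $\kappa_r=\kappa_r^{(1)}+\kappa_r^{(2)}$ and $\Delta_r=\kappa_r^{(2)}-\kappa_r^{(1)}$. With $\pi$ running over partitions of $[r]$, define

$$M_r=\sum_\pi\bigotimes_{B\in\pi}\kappa_B,\qquad \delta_r=\frac{d\Delta_r}{dM_r},\qquad R_r=\int\delta_r^2\,dM_r,\qquad R=\sum_{r=1}^kR_r.\tag{2c}$$

Thus $\Delta_r$ is the class difference within true groups, while $M_r$ also counts tuples assembled from pieces of different groups. Note that $|\delta_r|\le1$ and that $\bigotimes_{B\in\pi}M_B\le M_r$ for every $\pi$.

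We use three facts about a Poisson process $\Xi$ of finite intensity $\nu$ [14, chs. 12, 18, 19]. Let $\Psi$ and $H$ be bounded, and put $\mathsf D_\gamma\Psi=\Psi(\Xi+\gamma)-\Psi(\Xi)$.

- (P1) If $\nu$ is an affine function of $u$, then $\frac d{du}E\Psi=\int E\mathsf D_\gamma\Psi\,\frac{d\nu}{du}(d\gamma)$.
- (P2) $\sum_{i\ge1}\frac1{i!}\int(E\mathsf D_{\gamma_1}\cdots\mathsf D_{\gamma_i}\Psi)^2\,d\nu^{\otimes i}=\operatorname{var}\Psi$.
- (P3) The integral $I_i(H)=\sum_{A\subset[i]}(-1)^{i-|A|}\int H\,d(\Xi^{[A]}\otimes\nu^{\otimes([i]\setminus A)})$ satisfies $E|I_i(H)|^2\le i!\int|H|^2d\nu^{\otimes i}$.

## III. A Counterexample

It might seem that $\rho<1$ is only a convenience. The following example shows otherwise.

*Example 1*

Let $\mathcal X$ be the integers modulo $q\ge2$. There is one kind of group, of size three. Let $f$ be uniform on the triples with sum 0, and $g$ uniform on those with sum 1. In both classes any two variables are independent and uniform. With no training data we have $\Delta_1=\Delta_2=0$, $\Delta_3=O(n)$, and $M_3\ge\kappa_1^{\otimes3}$. Therefore $R=O(1/n)$.

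Suppose that $\rho=1$. The sum of all coordinates of $X$ is then 0 in $C_1$ and $N/3$ in $C_2$. Hence $\limsup P_e\le1/(2q)$, although $R\to0$.

This check sum needs every variable to be present. For any fixed $\rho<1$, Theorem 2 will show that the error tends to $\frac12$ until each class has about $(\ln n)/(2\ln q)$ training vectors.

## IV. An Information Measure for Unknown Groups

For $1\le u\le2$, let $\nu^{(u)}=(2-u)\nu^{(1)}+(u-1)\nu^{(2)}$. Define $E_u$ and $\kappa_r^{(u)}$ from this intensity, and put $M_r^{(u)}=\sum_\pi\bigotimes_{B\in\pi}\kappa_B^{(u)}$. Facts (A) and (B) remain valid. For a single column $x$, write $D_x\Phi=\Phi(\eta+x)-\Phi(\eta)$.

*Proposition 1:* Let $0\le\Phi\le1$, $p(u)=E_u\Phi(\eta)$, and $\phi_r(x)=E_uD_{x_1}\cdots D_{x_r}\Phi$. Then

$$p'(u)=\sum_{r=1}^k\frac1{r!}\int\phi_r\,d\Delta_r\qquad\text{and}\qquad\int\phi_r^2\,dM_r^{(u)}\le C.\tag{4a}$$

*Proof:* Adding a cluster amounts to adding its columns one at a time. Thus

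$$\mathsf D_\gamma=\prod_{x\in\gamma}(1+D_x)-1.$$

Expanding this product in (P1) gives the first formula. Conversely, for a nonempty set $B$,

$$\prod_{t\in B}D_{x_t}=\sum_{\emptyset\ne S\subset B}(-1)^{|B|-|S|}\,\mathsf D_{x_S},$$

where $x_S$ is regarded as a cluster.

Fix a partition $\pi=\{B_1,\dots,B_i\}$ and apply this identity to each block. It expresses $\phi_r$ as a signed sum of at most $2^r$ terms $E_u\mathsf D_{x_{S_1}}\cdots\mathsf D_{x_{S_i}}\Phi$, with $S_a\subset B_a$. By (A) and (B), the image of $\kappa_{B_a}^{(u)}$ under $x_{B_a}\mapsto x_{S_a}$ is at most $C\nu^{(u)}$. By (P2), the square of each term therefore has integral at most $C$ against $\bigotimes_a\kappa_{B_a}^{(u)}$. Summing over $\pi$ gives the second formula. Q.E.D.

The next proposition will be used to construct rules.

*Proposition 2:* Let $h$ be bounded on $\mathcal S^r$, and let $\theta_b$ be a finite symmetric measure on $\mathcal S^b$ for each $b\le r$. Put

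$$W=\sum_{A\subset[r]}\ \sum_{\pi\text{ of }[r]\setminus A}(-1)^{|\pi|}\int h\;d\Big(\eta^{[A]}\otimes\bigotimes_{B\in\pi}\theta_B\Big).\tag{4b}$$

Suppose that $X$ comes from $C_j$. For a partition $\pi$ of $[r]$ and $\pi'\subset\pi$, let $h_{\pi,\pi'}$ be the function obtained by integrating $h$ against $\kappa_B^{(j)}-\theta_B$ in each block $B\in\pi\setminus\pi'$. Then $W=\sum_\pi\sum_{\pi'\subset\pi}W_{\pi,\pi'}$, where $W_{\pi,\emptyset}$ is the constant $h_{\pi,\emptyset}$ and

$$E_j|W_{\pi,\pi'}|^2\le C\int|h_{\pi,\pi'}|^2\;d\bigotimes_{B\in\pi'}\kappa_B^{(j)}.\tag{4c}$$

*Proof:* Sort the tuples counted by $\eta^{[A]}$ according to which entries share a cluster. Then (4b) becomes a sum over partitions of $[r]$ in which each block is assigned either to a cluster, the clusters being distinct, or to $-\theta_B$. Write

$$-\theta_B=-\kappa_B^{(j)}+(\kappa_B^{(j)}-\theta_B),$$

and let $\pi\setminus\pi'$ be the set of blocks that receive the second summand. Since $\kappa_B^{(j)}=\int\gamma^{[B]}d\nu^{(j)}$, the terms with given $\pi,\pi'$ add up to $I_{|\pi'|}(H)$, where

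$$H\big((\gamma_B)_{B\in\pi'}\big)=\int h_{\pi,\pi'}\;d\bigotimes_{B\in\pi'}\gamma_B^{[B]}.$$

Each $\gamma_B^{[B]}$ has mass at most $k!$. The Schwarz inequality and (P3) now give (4c). Q.E.D.

*Theorem 1:* In the model of Section II, for all $F$, $m_1$, and $m_2$,

$$\tfrac12-C\sqrt R\ \le\ P_e\ \le\ CR^{-c}.\tag{4d}$$

*Proof:* For the lower bound, let $G_r$ be the set of $x\in\mathcal S^r$ such that $|\delta_{|B|}(x_B)|\le\frac12$ for every nonempty $B\subset[r]$. By (A) and Chebyshev's inequality,

$$|\Delta_r|(G_r^c)\le\kappa_r(G_r^c)\le k!\sum_BM_{|B|}\{|\delta_{|B|}|>\tfrac12\}\le CR.$$

We claim that $M_r\le CM_r^{(u)}$ on $G_r$, uniformly in $u$. Since $\kappa_r\le2\kappa_r^{(u)}+|\Delta_r|$, on $G_r$ we have

$$M_r\le2\kappa_r^{(u)}+\tfrac12M_r+\sum_{|\pi|\ge2}\bigotimes_{B\in\pi}M_B.$$

By induction on $r$, each product in the last sum is at most $C\bigotimes_BM_B^{(u)}\le CM_r^{(u)}$ on $G_r$. This proves the claim.

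Now use (4a). Apply the Schwarz inequality on $G_r$ and the bound $|\phi_r|\le2^r$ on its complement. This gives $|p'(u)|\le C(\sqrt R+R)$. Integrating over $u$ and using (2a) proves the lower bound when $R\le1$. For $R>1$ it is trivial.

For the upper bound we may assume that $\bar R=\max_rR_r\ge1$. Put $a_r=\bar R^{(2k)^{r-k}}$, and choose the least $r$ with $R_r\ge a_r$. Since $a_{r-1}^k=a_r^{1/2}$, we have

$$R_r\ \ge\ 2^{-k}\bar R^{\,c}\Big(1+\max_{b<r}R_b\Big)^k,\qquad c=\tfrac12(2k)^{1-k}.\tag{4e}$$

An empty maximum is read as zero.

Take $h=\delta_r$ and $\theta_b=\kappa_b^{(1)}$ in Proposition 2. In class $C_1$ only the terms with $\pi'=\pi$ survive, so $E_1W^2\le CR_r$. In class $C_2$ we have $\kappa_B^{(2)}-\theta_B=\delta_{|B|}M_B$, and the term with $\pi=\{[r]\}$ and $\pi'=\emptyset$ equals $R_r$. In every other term, the blocks outside $\pi'$ have size less than $r$. By (4c) and the Schwarz inequality, such a term has mean square at most

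$$C\prod_{B\in\pi\setminus\pi'}R_{|B|}\int h^2\,dM_r.$$

Hence

$$E_2(W-R_r)^2\le CR_r\Big(1+\max_{b<r}R_b\Big)^k.$$

Decide for $C_2$ when $W>R_r/2$. By Chebyshev's inequality and (4e), the error is at most $CR^{-c}$. Q.E.D.

## V. Asymptotically Perfect Discrimination

Assume from now on that $\mathcal X$ is finite, that $m_1=m_2=m$, and that $F=nF_0$. Here $F_0$ is a fixed probability law with finite support, and $f\ne g$ for at least one kind in that support. Constants may also depend on $\mathcal X$ and $F_0$. We let $n\to\infty$, so that $\ln N/\ln n\to1$ in probability. The size $m$ may depend on $n$.

A *tuple* $T$ will now mean a kind in the support of $F_0$ together with an ordered list of distinct slots. Let $\alpha_T$ be the probability of its kind, and put $P_T=f_T\otimes g_T$. If $T$ has length $r$, we regard $P_T$ as a law on $(\mathcal X^2)^r$.

The tuple *differs* if $f_T\ne g_T$. It is *relevant* if it differs and its positions cannot be split into two nonempty sets that are independent under $P_T$. Let $r_0$ be the least length of a differing tuple. Every differing tuple of that length is relevant.

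An *imitation* $\sigma$ of length $r$ is a partition of $[r]$ together with a tuple $S_B$ of length $|B|$ for each block $B$. Let $|\sigma|$ be the number of blocks, and put $P_\sigma=\bigotimes_BP_{S_B}$. This is the law of $r$ variables taken from $|\sigma|$ separate groups. Call $\sigma$ *admissible* for $T$ if it has the same length and $P_\sigma>0$ wherever $P_T>0$.

For a probability vector $w$ on the admissible imitations, define

$$|w|=\sum_\sigma w_\sigma|\sigma|,\qquad\Lambda_T(w)=\ln\sum_{x:\,P_T(x)>0}P_T(x)^2\prod_\sigma P_\sigma(x)^{-w_\sigma}.\tag{5a}$$

By Jensen's inequality, $\Lambda_T(w)\ge\sum_\sigma w_\sigma D(P_T\|P_\sigma)\ge0$, where $D$ is the Kullback–Leibler information. If $T$ is relevant, then $P_\sigma\ne P_T$ whenever $|\sigma|\ge2$. In that case $\Lambda_T(w)>0$ whenever $|w|>1$.

When $r_0\ge3$, put

$$\tau^*=\min_{T\text{ relevant}}\ \max_{|w|\ge2}\ \frac{|w|-2}{\Lambda_T(w)}.\tag{5b}$$

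The product of the one-slot marginals of $T$ is an admissible imitation with at least three blocks. Hence $0<\tau^*<\infty$. The value of $\tau^*$ depends neither on $\rho$ nor on the proportions of the kinds.

Finally, define

$$\mathcal E_T(m)=\min_w\{(2-|w|)\ln n+m\Lambda_T(w)\},\qquad \bar M_r(y)=\sum_\sigma n^{|\sigma|}P_\sigma^{\otimes m}(y).$$

The last sum runs over all imitations of length $r$, and $y$ is an array of $m$ rows from $(\mathcal X^2)^r$. Terms with $\bar M_r(y)=0$ are omitted from all sums below.

*Proposition 3:* Under the assumptions of this section,

$$R\le C\max_{T\text{ relevant}}e^{\mathcal E_T(m)}.\tag{5c}$$

Moreover, for every tuple $T$ of length $r$ and all sufficiently large $m$, uniformly in $n$,

$$\sum_y\frac{n^2P_T^{\otimes m}(y)^2}{\bar M_r(y)}\ge m^{-C}e^{\mathcal E_T(m)}.\tag{5d}$$

*Proof:* Separate the training values $y$ from the test values $x$. Then

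$$\Delta_r(y,x)=\rho^rn\sum_T\alpha_TP_T^{\otimes m}(y)\,(g_T-f_T)(x).$$

If $g_T(x)\ne f_T(x)$ and $\sigma$ is admissible for $T$, then $M_r(y,x)\ge cn^{|\sigma|}P_\sigma^{\otimes m}(y)$. Take the geometric mean of these bounds with weights $w$, and sum over $y$. This shows that $R\le C\sum_Te^{\mathcal E_T(m)}$, the sum being over the differing tuples.

Suppose that a differing $T$ splits into independent parts $T_1$ and $T_2$. One of them, say $T_1$, differs. Adjoining the block $T_2$ to each imitation of $T_1$ leaves $\Lambda$ unchanged and raises $|w|$ by one. Thus $\mathcal E_T\le\mathcal E_{T_1}-\ln n$. Induction on the length gives (5c).

For (5d), let $Q$ range over the laws on the support of $P_T$, and let $H(Q)$ denote entropy. The Gibbs variational formula states that

$$\Lambda_T(w)=\max_Q\Big\{H(Q)+\sum_xQ(x)\Big(2\ln P_T(x)-\sum_\sigma w_\sigma\ln P_\sigma(x)\Big)\Big\}.$$

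The expression in braces is concave in $Q$ and linear in $w$. By the minimax theorem there is a $Q$ such that, for every admissible $\sigma$,

$$(2-|\sigma|)\ln n+mH(Q)+m\sum_xQ(x)\big(2\ln P_T(x)-\ln P_\sigma(x)\big)\ge\mathcal E_T(m).$$

Choose an empirical distribution $Q'$ of $m$ rows that lies within $C/m$ of $Q$ and has exactly the support of $P_T$. Replacing $Q$ by $Q'$ changes the left side by $O(\ln m)$. At least $m^{-C}e^{mH(Q')}$ arrays have empirical distribution $Q'$ [5, ch. 11], and inadmissible imitations give these arrays probability zero. Restricting the sum in (5d) to these arrays proves the bound. Q.E.D.

*Theorem 2:* Let $\mathcal X$ be finite, $F=nF_0$ as above, $m_1=m_2=m$, and $n\to\infty$.

a) If $r_0=1$, then $P_e\to0$ whenever $m\ge1$.

b) If $r_0=2$, then $P_e\to0$ if and only if $m\to\infty$.

c) If $r_0\ge3$, then

$$P_e\to\tfrac12\quad\text{if }\limsup\frac m{\ln n}<\tau^*,\qquad\qquad P_e\to0\quad\text{if }\liminf\frac m{\ln n}>\tau^*.$$

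*Proof:* For a), it suffices to take $m=1$. Write a column as $(y,z,x)$, and integrate the function $1\{z=x\}-1\{y=x\}$ against $\Delta_1$. The result is

$$\rho n\sum_{T\text{ of length }1}\alpha_T\sum_x\big(g_T(x)-f_T(x)\big)^2\ge cn.$$

(This is the familiar kernel comparison; see [2].) The mass of $M_1$ is $O(n)$, so $R_1\ge cn$ and Theorem 1 applies.

The positive statements in b) and c) follow from Theorem 3 below. For the negative statement in c), choose for each relevant $T$ a vector $w$ attaining the maximum in (5b). This gives $\mathcal E_T(m)\le-\epsilon\ln n$ for some $\epsilon>0$ and all large $n$. Then $R\to0$ by (5c), and $P_e\to\frac12$ by Theorem 1.

It remains to prove necessity in b). If $m$ does not tend to infinity, pass to a subsequence on which it is constant. Constants may now depend on $m$, and $\mathcal S$ is a fixed finite set. We have $\Delta_1=0$. For $r\ge2$, $\Delta_r=O(n)$ is supported on tuples of columns $s$ with $\kappa_1(s)>0$.

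For each such $s$, the number $N_s$ of clusters equal to $\{s\}$ is Poisson. Its mean $\lambda_s$ is proportional to $n$ and does not depend on $u$. The second formula in (4a) gives $\phi_r=O(n^{-r/2})$ on the support of $\Delta_r$. The terms with $r\ge3$ in $p'(u)$ are therefore $O(n^{-1/2})$.

For $r=2$, summation by parts in the Poisson distribution gives

$$\phi_2(s,t)=E_u\left[\Phi\,\frac{(N_s-\lambda_s)(N_t-\lambda_t)-1\{s=t\}N_s}{\lambda_s\lambda_t}\right].$$

With $V=\max_s(N_s-\lambda_s)^2/\lambda_s$, it follows that

$$|p'(u)|\le CE_u[\Phi(1+V)]+O(n^{-1/2}).$$

The central limit theorem and bounded fourth moments give $\limsup_nE[V;V>L]\le Ce^{-L/4}$. Hence, for each $L\ge1$ and all large $n$,

$$|p'(u)|\le C'\big(Lp(u)+e^{-L/4}\big),$$

where $C'$ does not depend on $L$. By Gronwall's inequality,

$$p(v)\le\big(p(u)+e^{-L/4}\big)e^{C'L(v-u)},\qquad u\le v.$$

Suppose that $p(u)\to0$ along a sequence of rules and that $v-u\le1/(8C')$. Letting first $n$ and then $L$ tend to infinity shows that $p(v)\to0$. After finitely many such steps, $p(1)\to0$ implies $p(2)\to0$. Perfect discrimination requires $p(1)\to0$ and $p(2)\to1$, so it is impossible. Q.E.D.

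*Example 2*

Take one kind of group, of size $k\ge3$, with distinct laws $f,g$ that are symmetric in the slots. Suppose that under both laws any $k-1$ slots are independent with a common law $\mu$. We call this a pure interaction.

The only relevant law is $P=f\otimes g$, and every imitation with two or more blocks has law $\mu^{\otimes2k}$. In (5b) it is therefore best to put some weight $s$ on the imitation with $k$ blocks and the rest on $P$ itself. With $D_{1+s}$ denoting the Rényi divergence, this gives

$$\tau^*=\max_{0<s\le1}\ \frac{k-1-1/s}{D_{1+s}(f\|\mu^{\otimes k})+D_{1+s}(g\|\mu^{\otimes k})}.\tag{5e}$$

The formula has the shape of a detection boundary for sparse mixtures [3], although the tuples here overlap. In Example 1 both divergences equal $\ln q$, so $\tau^*=1/(2\ln q)$.

Put $D_0=D(f\|\mu^{\otimes k})+D(g\|\mu^{\otimes k})$. Then (5e) shows that $\tau^*\le(k-2)/D_0$. Finding the groups takes strictly more data.

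*Proposition 4:* In Example 2, suppose that $\limsup m/\ln n<(k-1)/D_0$. Then any list of $O(n)$ sets of $k$ variables, chosen from the training data, contains in expectation only $o(n)$ true groups.

*Proof:* Give the variables independent uniform labels that determine their order. For an array $y$ of $k$ training columns, let $\beta(y)$ be the probability that these columns appear as a set on the list when they are added to the data with fresh labels.

Mecke's formula [14, ch. 4] equates the expected sum over ordered tuples of distinct Poisson points with the integral, against the product intensity, of the expectation after adding those points. It shows that the expected number of true groups listed is

$$\rho^kn\sum_yP^{\otimes m}(y)\beta(y).$$

Applied to $k$ one-member clusters, it also gives

$$cn^k\sum_y\mu^{\otimes2mk}(y)\beta(y)\le k!\cdot O(n).$$

Under $P^{\otimes m}$, the logarithm of $P^{\otimes m}/\mu^{\otimes2mk}$ has mean $mD_0$ and variance $O(m)$. For some $\epsilon>0$, this ratio is therefore at most $n^{k-1-\epsilon}$ with probability tending to one. The expected number of true groups listed is thus $o(n)+O(n^{1-\epsilon})$. Q.E.D.

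## VI. Unknown Conditionals

The rule in Theorem 1 is centered by means of the true distributions. We now center it with spare training vectors, using the representation of cumulants by roots of unity in [9].

Set aside $\lceil\sqrt m\,\rceil$ vectors from each class for validation. A *candidate* is specified by:

- positive integers $r\le k$, $q\le\ln m$, and $\ell\le m-3\sqrt m$;
- a *type class* $\mathcal T$, that is, the set of all arrays of $\ell$ rows from $(\mathcal X^2)^r$ with a given empirical distribution;
- a list $a=(a_1,\dots,a_r)$ of elements of $\mathcal X^{1+2q}$.

Let $y_i$ be the values of variable $i$ in the first $\ell$ training vectors of each class. From the unused vectors form $k+1$ disjoint *bundles*, numbered $0,\dots,k$. Each bundle consists of a leading vector and $q$ vectors from each class. The leading vector of bundle 0 is the test vector $X$, and the other leading vectors come from $C_1$. Reserve one further vector $Z$ from $C_2$. For large $m$ there are enough vectors for all this.

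Let $b_i^l\in\mathcal X^{1+2q}$ be the values of variable $i$ in bundle $l$, and let $\omega$ be a primitive $(k+1)$st root of unity. Define

$$U_i(a_t)=\sum_{l=0}^k\omega^l\,1\{b_i^l=a_t\},$$

$$W(X)=\sum_{i_1,\dots,i_r\text{ distinct}}1\{(y_{i_1},\dots,y_{i_r})\in\mathcal T\}\prod_{t=1}^rU_{i_t}(a_t).\tag{6a}$$

The candidate decides for $C_2$ if $|W(X)|>\frac12|W(Z)|$. The final rule uses a candidate with the fewest validation errors.

There are at most $m^C$ candidates. For fixed $k$ and $\mathcal X$, the rule therefore takes time polynomial in $N$ and $m$. It uses no knowledge of $F_0$, $\rho$, or $n$.

*Theorem 3:* Under the assumptions of Section V, the error of this rule tends to zero if $r_0\le2$ and $m\to\infty$, or if $r_0\ge3$ and $\liminf m/\ln n>\tau^*$.

*Proof:* We first find a relevant tuple $T$, an $\epsilon>0$, and an allowed $\ell\to\infty$ such that

$$\mathcal E_T(\ell)\ge\epsilon\ell.\tag{6b}$$

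If $r_0\le2$, take a differing $T$ of length $r_0$ and put $\ell=\lfloor\min(m/2,\ln n)\rfloor$. Here $|w|\le2$, and the continuous function $2-|w|+\Lambda_T(w)$ is strictly positive. This gives (6b).

If $r_0\ge3$, take $T$ attaining the minimum in (5b). Choose $\tau$ with $\tau^*<\tau<\liminf m/\ln n$, and put $\ell=\lceil\tau\ln n\rceil$. The function $2-|w|+\tau\Lambda_T(w)$ is strictly positive, which again gives (6b).

Fix $q$ to be at least the total number of imitations of length at most $k$. This choice is allowed for large $m$. From here on, $\bar M_b$ is formed with $\ell$ rows.

Next we compute the moments of the $U_i$. For a tuple $S$ of length $b$, let $\mu_S(a_1,\dots,a_b)$ be the mean of $\prod_tU_{i_t}(a_t)$ when the variables $i_t$ occupy the slots $S$ of one group. Joint cumulants are multilinear and add over independent bundles. Also $\sum_{l=1}^k\omega^{lb}=-1$ for $1\le b\le k$. Thus each joint cumulant of these variables equals the corresponding cumulant for bundle 0 minus that for bundle 1.

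If $X$ comes from $C_1$, all these cumulants vanish, and so does every $\mu_S$. If $X$ comes from $C_2$, pass from cumulants to moments and back. This gives

$$\mu_S=(g_S-f_S)\otimes P_S^{\otimes q}+\sum_{|\pi|\ge2}\zeta_{S,\pi}\otimes P_{S,\pi}^{\otimes q}.\tag{6c}$$

Here $P_{S,\pi}$ is the product of the marginals of $P_S$ over the blocks of $\pi$, and $\zeta_{S,\pi}$ is a signed measure on the leading values.

With $\mu_S$ as in (6c), define

$$\Gamma_b(y,a)=\rho^bn\sum_{S\text{ of length }b}\alpha_SP_S^{\otimes\ell}(y)\,\mu_S(a),\qquad K_b=\sum_{y,a}\frac{\Gamma_b(y,a)^2}{\bar M_b(y)}.$$

We show that $K_b$ is large when $b$ is the length of $T$. Distinct probability vectors are linearly independent. For each law $P_\sigma\ne P_T$ of length $b$, there is therefore a function with mean 1 under $P_T$ and mean 0 under $P_\sigma$. Assign these functions to different rows among the $q$ available, and let $\psi$ be their product.

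Since $T$ is relevant, no $P_{S,\pi}$ in (6c) equals $P_T$. Integrating (6c) against $\psi$ thus gives $g_T-f_T$ when $P_S=P_T$, and zero otherwise. Consequently

$$\sum_a\Gamma_b(y,a)^2\ge cn^2P_T^{\otimes\ell}(y)^2\qquad\text{for every }y.$$

By (5d) and (6b), $\max_bK_b\ge e^{\epsilon\ell/2}$ for large $n$.

Choose $r$ as in (4e), with $K_b$ in place of $R_b$. Both $\Gamma_r$ and $\bar M_r$ are constant on type classes, and there are at most $\ell^C$ pairs $(\mathcal T,a)$. Write $\Gamma=\sum_{y\in\mathcal T}\Gamma_r(y,a)$. For some pair $(\mathcal T,a)$ we then have

$$\frac{\Gamma^2}{\bar M_r(\mathcal T)}\ge\ell^{-C}K_r\ge\ell^{-C}e^{c\epsilon\ell}\Big(1+\max_{b<r}K_b\Big)^k.\tag{6d}$$

Apply Proposition 2 to (6a), with all $\theta_b=0$ and with columns that contain the values used in (6a). Integrating the $U$ factors of a block $B$ against $\kappa_B^{(j)}$ gives zero when $j=1$, and $\Gamma_{|B|}(y_B,a_B)$ when $j=2$. The $y$-marginal of $\kappa_B^{(j)}$ is at most $\bar M_B$, and $\bigotimes_B\bar M_B\le\bar M_r$. Also $|U_i|\le k+1$. As in the proof of Theorem 1, (4c) and the Schwarz inequality give

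$$E_1|W(X)|^2\le C\bar M_r(\mathcal T),$$

$$E_2|W(X)-\Gamma|^2\le C\bar M_r(\mathcal T)\Big(1+\max_{b<r}K_b\Big)^k.$$

By (6d), $W(X)/\Gamma$ tends in probability to 0 in class $C_1$ and to 1 in class $C_2$. In either case $W(Z)/\Gamma\to1$ in probability. The error of this candidate therefore tends to zero.

Finally, condition on the groups, the measured slots, their order, and all training vectors outside the validation set. The validation vectors are then independent. Hoeffding's inequality and a union bound over the $m^C$ candidates show that selection adds at most $C(\ln m)^{1/2}m^{-1/4}$ to the expected error. This tends to zero. Q.E.D.

## VII. Conclusions

In the finite-valued model of Section V, a fixed training set gives perfect discrimination only when the classes differ in single variables. Differences in hidden pairs can be used as soon as the training size grows. Differences of higher order are useless below $\tau^*\ln N$ vectors per class and decisive above it, whether or not the distributions are known.

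Theorem 1 applies to arbitrary distributions in the model of Section II, but it decides the limiting error only when $R\to0$ or $R\to\infty$. We have not proved in that generality that a bounded $R$ keeps the error away from zero. It also remains open to find the threshold when every group is measured completely, where Example 1 shows that the answer can be different.
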